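# Simultaneously attainable rates for density estimation in χ²-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, which rates in expected χ²-divergence one estimator can attain simultaneously over the Besov balls $B^s_{p,\infty}$ of densities on the $d$-dimensional unit cube. Here $1\le p\le\infty$ and $(d/p-d/2)_+<s<r$, with $r$ arbitrary but fixed, and the radii are large enough to allow densities that vanish on a subcube. The answer depends on a single number, the weight given to the reference density. We construct a family of Barron-type estimators indexed by this weight, and prove that every estimator is matched by one member of the family on all these balls at once. This yields the minimax rates and the exact range of adaptation. For $p\ge2$, one estimator can be rate optimal for every smoothness between $s$ and $s'$ if and only if $s'\le s+ps(s+d)/d$. Beyond that range a power of the sample size is lost.

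**Key Words:** Barron-type density estimators, χ²-divergence, adaptation, complete class, Besov balls.

**AMS subject classification:** 62G07, 62C20.

## 1 Introduction

Divergence criteria severely penalize a density estimator that is too small somewhere. The remedy of Barron (1988) is to mix the estimator with a reference density. When densities are taken with respect to the reference measure, this gives

$$(1-a)p_n+a,\qquad 0<a\le1,\tag{1.1}$$

where $p_n$ is a histogram. We call (1.1) a *Barron-type estimator with weight $a$* whatever the density estimator $p_n$.

Let $\nu$ be the Lebesgue measure on $\mathcal X=[0,1[^d$, and let $X_1,\dots,X_n$ be independent with distribution $\mu$ and density $f$. The error of a density estimator $\hat f_n$ is

$$\chi^2(f,\hat f_n)=\int\frac{(f-\hat f_n)^2}{\hat f_n}\,\mathrm d\nu .$$

Barron, Györfi and van der Meulen (1992) proved the consistency of Barron's estimator in information divergence. Györfi, Liese, Vajda and van der Meulen (1998) treated the χ²-divergence, and Vajda and van der Meulen (2001) studied the tuning. Beirlant, Berlinet, Biau and Vajda (2002) replaced the histogram by the frequency polygon. They obtained the rate $n^{-3/4}$ for twice differentiable univariate densities bounded away from zero, and raised the extension to other smoothers and to several dimensions.

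Two questions lie behind this work. What is the best accuracy that any estimator can reach, and can the tuning be left to the data? If $f$ lies between known positive constants, the problem reduces to the classical one of quadratic loss. We answer both questions in the case for which the reference density is needed, where $f$ may be small or zero.

Fix an integer $r\ge1$ and let $\omega_r(f,t)_p$ be the modulus of smoothness of order $r$ in $L_p(\mathcal X)$. Let $B(s,p,R)$ be the set of densities with $\omega_r(f,t)_p\le Rt^s$ for $0<t\le1$. We call this ball *admissible* if

$$1\le p\le\infty,\qquad (d/p-d/2)_+<s<r,\qquad R\ge R_0 .$$

The constant $R_0$ depends only on $d$ and $r$. It is specified in Section 4, and makes room for densities vanishing on a subcube. For an admissible ball $B$ write

$$\mathcal R(\hat f_n,B)=\sup_{f\in B}\mathbf E\chi^2(f,\hat f_n),\qquad 
\varepsilon_n=\begin{cases}n^{-s/(s+d)}&\text{if }s+d\ne2d/p,\\ n^{-s/(s+d)}\sqrt{\ln n}&\text{if }s+d=2d/p,\end{cases}$$

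and

$$M_n(a)=\Big[n\,(na)^{(1-2/p)_+}\Big]^{d/(s+d-d/p)},\qquad \eta_n(a)=\frac{M_n(a)}{n^2a}.$$

Our main result is that the attainable risks are described by

$$\varepsilon_n+a+\eta_n(a),\qquad \frac{\ln n}{n}\le a\le1 .\tag{1.2}$$

For each such $a$ there is a Barron-type estimator with weight $a$ whose risk is at most a constant times (1.2) on every admissible ball. Conversely, to every estimator there corresponds one value of $a$ such that its risk is at least a constant times (1.2) on every admissible ball. The constants depend on the ball, but not on $n$ or $a$. The term $\eta_n(a)$ is the price of narrow peaks of $f$ that leave no trace in the sample.

For $p=2$ the result takes a simple form. Rates $n^{-\alpha(s)}$, with $\alpha\ge0$, are simultaneously attainable on admissible balls $B(s,2,R)$ if and only if

$$\alpha(s)\le\frac{s}{s+d}\quad\text{and}\quad\alpha(s)+\alpha(s')\le\frac{4s}{2s+d}\qquad\text{for all }s,s' .\tag{1.3}$$

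The exponent $s/(s+d)$ is known to be typical of vanishing densities; see Birgé (1986) for the Hellinger distance and Patschkowski and Rohde (2016) for pointwise loss. Kamath, Orlitsky, Pichapati and Suresh (2015) treat the χ²-divergence on finite alphabets. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) obtain optimal rates in information divergence for finite mixtures with unbounded ratios. For $d=1$ and $p\le2$, the quantity $M_n/n^2$ appears in Birgé (2014) as a lower bound for the quadratic risk. The obstruction to adaptation found here is polynomial, unlike the logarithmic one of Lepski (1990) and Brown and Low (1996). It is closer to the limited adaptivity of confidence balls (Robins and van der Vaart 2006).

Several tools are borrowed. As in Compton et al. (2026), we first estimate in Hellinger distance and then dominate a Hellinger ball. The first step uses the T-estimators of Birgé (2006). The second uses Auerbach bases, in the spirit of the change of density of Lewis (1978). The error is estimated by U-statistics, as in Robins and van der Vaart (2006), and the selection follows Lepski's principle.

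Section 2 constructs the estimators and Section 3 proves an oracle inequality. The rates and the lower bounds are in Section 4. The lemmas are proved in the appendix.

**Convention** Integrals are with respect to $\nu$, $|A|=\nu(A)$, and $\|\cdot\|$ is the $L_2$ norm. The signs $\lesssim$ and $\asymp$ hide constants depending only on $d$ and $r$. In Section 4 they may also depend on $s,p,R$.

## 2 Barron-type estimators selected by tests

Let $\mathcal P$ be the space of polynomials of total degree less than $r$, and $D$ its dimension. Let $\mathcal D_l$ be the partition of $\mathcal X$ into $m_l=2^{ld}$ equal dyadic cubes, and $S_l$ the space of functions that belong to $\mathcal P$ on each of them. The $L_2(I)$ distance from $f$ to $S_l$ is $e_l(I)$, and $e_l=e_l(\mathcal X)$.

For a positive function $g$ put

$$\langle u,v\rangle_g=\int\frac{uv}{g},\qquad \|u\|_g^2=\langle u,u\rangle_g,\qquad L(u,g)=\|u-g\|_g^2 .$$

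If $g'\ge g$, then

$$L(u,g')\le2\|u-g\|_{g'}^2+2L(g,g').\tag{2.1}$$

For a density $f$ we have $L(f,g)=\int f^2/g-2+\int g$, whence

$$\int g\le2+L(f,g),\qquad \chi^2\Big(f,\frac{g}{\int g}\Big)\le L(f,g)\int g .\tag{2.2}$$

A nonnegative function is *flat* on a set if its supremum there is at most twice its infimum. A maximum of flat functions is flat.

**Lemma 2.1.** *For $P\in\mathcal P$, the proportion of cubes of $\mathcal D_k$ on which $|P|$ is not flat is $\lesssim2^{-k/2}$.*

**Lemma 2.2.** *Let $|A|>0$, let $g\ge0$ be integrable on $A$, and let $t>0$. Put $N_g(P)=\int_AP^2/(g+|P|)$. There is a basis $u_1,\dots,u_D$ of $\mathcal P$ such that, with $U=\max_k|u_k|$ and $\gamma=g\vee U$:*

*(a) $\int_AU^2/\gamma\le2Dt$;*

*(b) the coordinates of every $P\in\mathcal P$ are at most $\max\{1,N_g(P)/t\}$ in modulus;*

*(c) $\sup_A(P/\gamma)^2\lesssim t^{-1}\int_AP^2/\gamma$ for every $P\in\mathcal P$.*

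### 2.1 Pilots

A *pilot* is a positive integrable function $g$, given together with a finite partition $\mathcal Q$ of $\mathcal X$ into dyadic cubes, called *cells*, and a function $Q$ that belongs to $\mathcal P$ on each cell. Put

$$\kappa_n(g)=\frac{\#\mathcal Q}{n+1}+L(Q,g),\qquad W_n(f,g)=L(f,g)+\kappa_n(g).$$

The pilot is *tame* if, in every cell and for every $k\ge0$, it is flat on all but a proportion $C_02^{-k/4}$ of the $2^{kd}$ dyadic subcubes of generation $k$. The constant $C_0$ is fixed by Lemma 2.5 below.

A *local rule* assigns a pilot to each sample of size $N\ge0$. For $N<12$ this must be $g=Q=1$, with one cell. The rule is *efficient at depth $k$* if, for every density $f\in L_2$ and every $N$,

$$\mathbf EW_N(f,g)\lesssim\frac{m_k}{N+1}+(N+1)e_k^2 .\tag{2.3}$$

For $N<12$ this is automatic, because the projection of a density on $S_k$ has squared norm $\lesssim m_k$.

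**Lemma 2.3.** *There is a local rule that is efficient at depth $0$ and takes finitely many values for each $N$. Each of its pilots has one cell and is the maximum of the moduli of at most $D+2$ elements of $\mathcal P$.*

A local rule is *pasted at level $j$* as follows. Suppose that $N_I$ out of $n$ observations fall in $I\in\mathcal D_j$. Rescale $I$ to $\mathcal X$, apply the rule to these observations, carry the result back to $I$, and multiply $g$ and $Q$ by $(N_I+1)/((n+1)|I|)$. Pasting preserves tameness. For the constant rule it gives, after normalization, Barron's original estimator.

**Lemma 2.4.** *If (2.3) holds uniformly for $k$ in a set $\mathcal K$, the pilot pasted at level $j$ satisfies*

$$\mathbf EW_n(f,g)\lesssim\sum_{I\in\mathcal D_j}\inf_{k\in\mathcal K}\Big\{\frac{m_k}{n}+n|I|\,e_{j+k}(I)^2\Big\}.$$

### 2.2 Selection

Suppose we are given $n\ge2$, $a\ge1/n$, tame pilots $g_0,g_1,\dots$, and five independent samples of size $n$ from $f\in L_2$. Put

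$$\lambda_l=\frac{m_l}{n^2a},\qquad\theta_l=1+\frac{l}{na}.$$

A *candidate* is a pair $(i,w)$ with $w=2^ka$ for an integer $k\ge i$, and $w\ge\kappa_n(g_i)$. Fix a candidate and let $g=g_i\vee w$, with the cells and the function $Q$ of $g_i$. By (2.1), $L(Q,g)\le4w$. The *levels* of the candidate are the integers $l\ge0$ with $\lambda_l\ge w$. For these,

$$x_l:=\frac{m_l}{nw}\ge\frac{\lambda_l}{w}\ge1 .$$

**Pieces.** Fix a level $l$ and take the common refinement of $\mathcal Q$ and $\mathcal D_l$. A cube of this refinement is *ordinary* if it belongs to $\mathcal D_l$ and $g$ is flat on it. Otherwise it is *exceptional*. Put $\delta=1/(4d)$. Since $\#\mathcal Q\le2nw$, tameness and concavity bound the number of exceptional cubes by

$$\#\mathcal Q+C_0\sum_{I\in\mathcal Q}(m_l|I|)^{1-\delta}\lesssim m_lx_l^{-\delta}.$$

Each ordinary cube is a *flat piece*. Each exceptional cube is cut into the flat pieces $\{2^hw\le g<2^{h+1}w\}$, for the integers $h\ge0$ with $2^hw<\lambda_l$, and one remaining *high piece*, on which $g\ge\lambda_l$. Null pieces are ignored. The exceptional cubes yield $\lesssim m_lx_l^{-\delta/2}$ pieces, so there are $\lesssim m_l$ pieces in all.

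**Inflation.** On each piece of an exceptional cube let $U_l$ be the function $U$ of Lemma 2.2, with $t=w/m_l$. Put $U_l=0$ elsewhere, and

$$\gamma_l=g\vee U_l,\qquad \bar g=\sup_l\gamma_l ,$$

the supremum being over the levels of the candidate. By Lemma 2.2(a),

$$L(g,\bar g)\le\sum_l\int\frac{U_l^2}{\gamma_l}\lesssim w\sum_lx_l^{-\delta/2}\lesssim w .$$

Thus $\bar g$, with the same cells and the same $Q$, is a pilot. By (2.1), at every level,

$$\kappa_n(\bar g)\lesssim w,\qquad L(f,\bar g)\lesssim w+\|f-g\|_{\gamma_l}^2 .\tag{2.4}$$

**Tests.** Fix $l$ again and write $\gamma=\gamma_l$ and $\ell=\|f-g\|_\gamma^2$. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_\gamma$-orthogonal projection on the functions that belong to $\mathcal P$ on every piece. Its range contains $Q$ and $S_l$. Take an orthonormal basis $(\varphi_k)$ of the range, each element supported by one piece, and put $K=\sum_k\varphi_k^2$. On every piece $A$,

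$$\int_A\frac K\gamma=D,\qquad\frac{K}{\gamma^2}\lesssim\frac{m_l}{w}.\tag{2.5}$$

On pieces of exceptional cubes the inequality is Lemma 2.2(c). On ordinary cubes it follows from flatness, $g\ge w$, and the equivalence of norms on $\mathcal P$.

Let $\zeta=0$ on high pieces, and on each flat piece $A$ let

$$\zeta=\frac1\gamma\Big\{1+\Big(K\int_A\frac1\gamma\Big)^{1/2}\Big\}.$$

Since $|A|\le1/m_l$, (2.5) gives $\zeta\lesssim1/w$ and $\int_A\gamma\zeta^2\lesssim\int_A1/\gamma$. By the Cauchy-Schwarz inequality and flatness, $\int_Ag\zeta\lesssim(\sup_Ag)\int_A1/g\lesssim|A|$. A second application of the Cauchy-Schwarz inequality gives

$$Z:=\int f\zeta\lesssim1+(\ell/w)^{1/2}.$$

Fix $C_1=C_1(d,r)$ such that $Z\le C_1$ whenever $\ell\le4w$.

We estimate $Z$ and $T:=\|\Pi(f-g)\|_\gamma^2$. From one sample, unbiased estimators are

$$\frac1n\sum_t\zeta(X_t)\quad\text{and}\quad\frac1{n(n-1)}\sum_{t\ne t'}Y_t\cdot Y_{t'},\qquad Y_t=\Big(\frac{\varphi_k(X_t)}{\gamma(X_t)}-\langle g,\varphi_k\rangle_\gamma\Big)_k .\tag{2.6}$$

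Let $\hat Z$ and $\hat T$ be their medians over the five samples. The candidate is *accepted* if, at each of its levels,

$$\hat T\le5\lambda_l\quad\text{and}\quad\hat Z\le2C_1\theta_l .$$

Take the accepted candidate with the smallest $w$, and then the smallest $i$. Its function $\bar g$ is the *selected pilot* $g^*$. We shall see that it exists almost surely.

### 2.3 Construction

Selection is used twice. First we define a second local rule. Given $N\ge12$ observations, form six blocks of size $N'=\lfloor N/6\rfloor$. From the first block, let $g_i$ be the rule of Lemma 2.3 pasted at level $i$. Select among these pilots with the other five blocks and the parameter $1/N'$ in place of $a$.

**Lemma 2.5.** *For a suitable $C_0=C_0(d,r)$, the pilots of both local rules are tame.*

Now let $n\ge12$ and $(\ln n)/n\le a\le1$. Form six blocks of size $n'=\lfloor n/6\rfloor$, and let $j_0$ be the first integer with $m_{j_0}\ge na$. From the first block, let $g_i$ be the second local rule pasted at level $j_0+i$. Select $g^*$ with the other five blocks and the parameter $12a\ge1/n'$. Define

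$$f_{n,a}=\begin{cases}g^*/\int g^*&\text{if }\int g^*\le3,\\ 1&\text{otherwise.}\end{cases}\tag{2.7}$$

Then $f_{n,a}\ge a$, so this estimator has the form (1.1). Its definition involves only $d,r,n,a$. Each pilot takes countably many values, so the choices made above raise no question of measurability.

## 3 An oracle inequality

The part of the error that the tests cannot see is measured by

$$H_{n,a}(f)=\inf\Big\{\lambda_l+\frac{\|u\|^2}{a}+\theta_l\|v\|_\infty:\ l\ge0,\ f-u-v\in S_l,\ \|v\|_\infty\le\lambda_l\Big\}.$$

**Proposition 3.1.** *In the setting of Section 2.2, with nonrandom pilots,*

$$\mathbf EW_n(f,g^*)\lesssim\inf_i\{W_n(f,g_i)+2^ia\}+H_{n,a}(f).$$

**Proof** *Step 1: variances.* Fix a candidate and a level, and let $\Sigma$ be the covariance matrix of $Y_1$. It is dominated by the second moment matrix of $(\varphi_k(X_1)/\gamma(X_1))_k$, which is block diagonal with one block per piece. By (2.5), the block of $A$ has trace

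$$\int_A\frac{Kf}{\gamma^2}\le D+\Big(\int_A\frac{K^2}{\gamma^3}\int_A\frac{(f-g)^2}{\gamma}\Big)^{1/2}\lesssim1+\Big(\frac{m_l}{w}\int_A\frac{(f-g)^2}{\gamma}\Big)^{1/2}.$$

Hence $\operatorname{tr}\Sigma^2\lesssim m_l(1+\ell/w)$. The U-statistic in (2.6) has variance at most

$$\frac{4T(\operatorname{tr}\Sigma^2)^{1/2}}{n}+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\lesssim\rho^{1/2}(w+\ell)^{3/2}+\rho(w+\ell),\qquad\rho:=\frac{m_l}{n^2w}=\frac{\lambda_la}{w},\tag{3.1}$$

where we used $T\le\ell$. The average in (2.6) has variance $\lesssim Z/(nw)$.

A median of five deviates only if three of the five terms do. Each Chebyshev bound below is therefore raised to the third power.

*Step 2: the selected weight is small.* Fix $i$ and put $V_i=W_n(f,g_i)+2^ia$. Every $w=2^ka\ge V_i$ gives a candidate $(i,w)$. By (2.1) it satisfies $T\le\ell\le4w\le4\lambda_l$ and $Z\le C_1$ at all its levels. The bound (3.1) is then $\lesssim\lambda_l^{3/2}a^{1/2}$. Summing over the levels,

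$$\mathbf P\{(i,w)\text{ is rejected}\}\lesssim\sum_l\Big\{\Big(\frac a{\lambda_l}\Big)^{3/2}+\frac1{(nw\theta_l^2)^3}\Big\}\lesssim\Big(\frac aw\Big)^{3/2},$$

because $\sum_l\theta_l^{-6}\lesssim na$ and $na\ge1$. In particular, some candidate is accepted almost surely.

Let $w^*$ be the selected weight. If $w^*\ge2V_i$, then $(i,w^*/2)$ is rejected. Therefore

$$\mathbf Ew^*\lesssim V_i+\sum_{k\ge0}2^ka\,2^{-3k/2}\lesssim V_i .\tag{3.2}$$

*Step 3: $T$ and $Z$ control the error.* Fix $l_0,u,v$ as in the definition of $H_{n,a}(f)$, and let $H$ be the corresponding sum. Examine each candidate at its first level $l\ge l_0$. Since $\lambda_0\le a\le w$, we have $\lambda_l\le2^dw+H$. Also $\|g-\Pi g\|_\gamma^2\le L(Q,g)\le4w$, so that

$$\ell\le T+2\|f-\Pi f\|_\gamma^2+8w .$$

If $w>\lambda_{l_0}$, then $\|f-\Pi f\|_\gamma^2\le\|u+v\|_\gamma^2\lesssim H+w$. In this case put $V=0$.

If $w\le\lambda_{l_0}$, then $l=l_0$, and we put $V=\|v\|_\infty Z$. Write $v=v'+v''$, with $v'$ carried by the flat pieces and $v''$ by the high ones. Then $\|v''\|_\gamma^2\le\lambda_l$. On a flat piece $A$ we have $|\Pi v'|\le\|v\|_\infty(K\int_A1/\gamma)^{1/2}$, so $|v'-\Pi v'|\le\|v\|_\infty\gamma\zeta$ on all pieces. Since $f\ge0$,

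$$\begin{aligned}\|f-\Pi f\|_\gamma^2&=\langle f-\Pi f,u+v''\rangle_\gamma+\langle f,v'-\Pi v'\rangle_\gamma\\&\le\|f-\Pi f\|_\gamma\|u+v''\|_\gamma+V .\end{aligned}$$

In both cases we obtain, with (2.4),

$$\ell+W_n(f,\bar g)\lesssim w+H+\max(T,V).\tag{3.3}$$

*Step 4: poor candidates are seldom accepted.* Call a candidate *poor* if $\max(T,V)>C_2(w+H)$, where $C_2=\max(10\cdot2^d,4C_1)$. This property is not random. Let $\pi$ be the probability that a given poor candidate is accepted.

If $T\ge V$, then $w+\ell\lesssim T$ by (3.3), and $\rho\le\lambda_l\le T/10$. Acceptance forces $\hat T\le T/2$. Thus (3.1) gives $\pi\lesssim(\rho/T)^{3/2}$, and

$$\pi\,W_n(f,\bar g)\lesssim\rho^{3/2}T^{-1/2}\lesssim(a/w)^{3/2}(w+H).$$

If $V>T$, then $l=l_0$ and $Z>4C_1\theta_l$. Acceptance forces $\hat Z\le Z/2$. Thus $\pi\lesssim(nwZ)^{-3}$, and

$$\pi\,W_n(f,\bar g)\lesssim\|v\|_\infty(nw)^{-3}\le(a/w)^3H .$$

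At most $k+1$ candidates have weight $2^ka$. The poor candidates therefore contribute $\lesssim a+H$ to $\mathbf EW_n(f,g^*)$. By (3.3) the others contribute $\lesssim\mathbf Ew^*+H$. Now apply (3.2). ∎

**Theorem 3.1.** *Let $f\in L_2$ be a density, $n\ge12$ and $(\ln n)/n\le a\le1$. Then the estimator (2.7) satisfies*

$$\mathbf E\chi^2(f,f_{n,a})\lesssim\|f\|^2\Big\{\inf_{j:\,m_j\ge na}A_j(f)+H_{n,a}(f)\Big\},$$

*where*

$$A_j(f)=\frac1{nm_j}\sum_{I\in\mathcal D_j}\inf_{l\ge j}\big\{m_l+n^2e_l(I)^2\big\}.$$

**Proof** Apply Proposition 3.1 to the second local rule, conditionally on its first block. By Lemmas 2.3 and 2.4, its $k$th pilot has $\mathbf EW_{N'}\lesssim m_k/N+Ne_k^2$. The choice $l=k$, $v=0$ gives the same bound for $H_{N',1/N'}(f)$. So the second rule is efficient at all depths, uniformly.

By Lemma 2.4, this rule pasted at level $j$ has $\mathbf EW_{n'}\lesssim A_j(f)$, and it is tame by Lemma 2.5. Moreover $2^{j-j_0}a\le m_j/n\le A_j(f)$ for $j\ge j_0$. Replacing $(n,a)$ by $(n',12a)$ increases $\lambda_l$, by a bounded factor, so $H_{n',12a}(f)\lesssim H_{n,a}(f)$. A second application of Proposition 3.1 bounds $\mathbf EL(f,g^*)$ by a constant times the expression in braces.

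If $\int g^*\le3$, then $\chi^2(f,f_{n,a})\le3L(f,g^*)$ by (2.2). Otherwise $L(f,g^*)>1$ and $\chi^2(f,f_{n,a})\le\|f\|^2$. Since $\|f\|\ge1$, the theorem follows. ∎

## 4 Rates of convergence

Throughout this section $\sigma=s/d$ and $M=M_n(a)$. Thus

$$M^{\sigma+1-1/p}=n(na)^{(1-2/p)_+},\qquad1\le M\le n^2 .\tag{4.1}$$

**Theorem 4.1.** *For every admissible ball $B$, every $n\ge12$ and every $a\in[(\ln n)/n,1]$,*

$$\mathcal R(f_{n,a},B)\lesssim\varepsilon_n+a+\eta_n(a).$$

**Proof** Let $f\in B$ and let $P_l$ be its $L_2$ projection on $S_l$. We use the standard estimate $\operatorname{dist}_{L_p}(f,S_l)\lesssim\omega_r(f,2^{-l})_p$. It follows from the Bramble-Hilbert lemma and the equivalence of $\omega_r$ with the $K$-functional (Johnen and Scherer 1977). The projections are uniformly bounded in $L_p$, so $\|f-P_l\|_p\lesssim m_l^{-\sigma}$.

For $p\le2$ put $\sigma'=\sigma-1/p+1/2>0$. The equivalence of norms on $\mathcal P$ gives, for $k\ge j$,

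$$\sum_{I\in\mathcal D_j}\|P_{k+1}-P_k\|_{L_2(I)}^p\lesssim m_k^{-p\sigma'},\qquad e_k\lesssim m_k^{-\sigma'} .\tag{4.2}$$

It follows, for every $p$, that $\|f\|\lesssim1$.

*The term $H_{n,a}$.* Take $l$ with $m_l\asymp M$. Then $\lambda_l\asymp\eta_n(a)$, and $\theta_l\lesssim1$ because $na\ge\ln n$. Put $e=f-P_l$.

- If $p\le2$, take $u=e$ and $v=0$. By (4.1) and (4.2), $\|u\|^2\lesssim M^{-2\sigma'}=M/n^2$.
- If $2<p<\infty$, take $v=e\mathbf 1_{\{|e|\le\lambda_l\}}$ and $u=e-v$. By (4.1), $\|u\|^2\le\lambda_l^{2-p}\|e\|_p^p\lesssim a\lambda_l$.
- If $p=\infty$, take $m_l/M$ large enough, but bounded, so that $\|e\|_\infty\le\lambda_l$. Then take $v=e$ and $u=0$.

In each case $H_{n,a}(f)\lesssim\eta_n(a)$.

*The term $A_j$.* Let $j$ be the first integer with $m_j\ge n(a+\varepsilon_n)$. Then $n\le m_j^{1+\sigma}$. For $p\ge2$, the choice $l=j$ gives $A_j\lesssim m_j/n+nm_j^{-1-2\sigma}\lesssim a+\varepsilon_n$.

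For $p<2$ put $y_k(I)=n^2\|P_{k+1}-P_k\|_{L_2(I)}^2$, so that $n^2e_l(I)^2=\sum_{k\ge l}y_k(I)$. In each $I$ take the first $l\ge j$ such that $y_k(I)\le m_k$ for all $k\ge l$. This gives

$$A_j\lesssim\frac{m_j}{n}+\frac1{nm_j}\sum_{k\ge j}\sum_{I\in\mathcal D_j}\min\{m_k,y_k(I)\}.$$

By (4.2) and $\min(m,y)\le m^{1-p/2}y^{p/2}$, the inner sum is

$$\lesssim\min\big\{n^2m_k^{-2\sigma'},\ n^pm_k^{2-p(1+\sigma)}\big\}.$$

By the first bound, the terms with $m_k\ge M$ add up to $\lesssim M$. The second bound is geometric in $k$. It is at most $m_j^2$ for $k=j$, and it equals $M$ when $m_k$ is replaced by $M$.

If $p(1+\sigma)\ne2$, we conclude that $A_j\lesssim m_j/n+M/(nm_j)\lesssim a+\varepsilon_n+\eta_n(a)$. If $p(1+\sigma)=2$, the double sum is $\lesssim M\ln n=(n\varepsilon_n)^2\le m_j^2$, so $A_j\lesssim a+\varepsilon_n$. Theorem 3.1 completes the proof. ∎

For the converse, fix a $C^\infty$ density $\psi$ with compact support in $]0,1/4[^d$. Choose $R_0$ such that its differences of order $r$ satisfy $\|\Delta_y^r\psi\|_\infty\le(R_0/2)|y|^r$ on $\mathbb R^d$. Let $\mathcal F_0$ be the set of mixtures of translates of $\psi$ that are supported in $\mathcal X$. Then $\mathcal F_0\subset B(s,p,R/2)$ whenever $B(s,p,R)$ is admissible.

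**Theorem 4.2.** *Let $n\ge12$ and let $\hat f_n$ be any density estimator. There is an $a\in[(\ln n)/n,1]$ such that, for every admissible ball $B$,*

$$\mathcal R(\hat f_n,B)\gtrsim\varepsilon_n+a+\eta_n(a)\gtrsim\mathcal R(f_{n,a},B).$$

**Proof** The second inequality is Theorem 4.1. Let $a$ be the point of $[(\ln n)/n,1]$ nearest to $\mathcal R(\hat f_n,\mathcal F_0)$, with $a=1$ if this risk is infinite. Write $\mathcal R=\mathcal R(\hat f_n,B)$ and let $\hat\mu$ be the distribution with density $\hat f_n$. Let $\mathcal X_0=[0,1/2[^d$ and choose $f_0\in\mathcal F_0$ vanishing on $\mathcal X_0$. For every $f$,

$$\int_{\mathcal X_0}\frac{f^2}{\hat f_n}+\hat\mu(\mathcal X_0)\le\chi^2(f,\hat f_n)+2\mu(\mathcal X_0).\tag{4.3}$$

Membership in $B$ will be checked with $\omega_r(u,t)_p\lesssim\min\{\|u\|_p,t^r\|\nabla^ru\|_p\}$. Below, $c>0$ is a sufficiently small constant, $\tau=c/n$, and $\psi_J$ is the density $\psi$ rescaled from $\mathcal X$ to the cube $J$.

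*Step 1: the terms $n^{-s/(s+d)}$ and $a$.* Take $j\ge1$ with $m_j\asymp n^{1/(1+\sigma)}$. For each set $\mathcal J$ of cubes of $\mathcal D_j$ inside $\mathcal X_0$, the density

$$(1-\tau\#\mathcal J)f_0+\tau\sum_{J\in\mathcal J}\psi_J$$

belongs to $B$, because $\tau m_j^{1+\sigma}\lesssim c$. Adding one cube to $\mathcal J$ changes the law of the sample by at most $c$ in total variation. Also

$$\chi^2(f,\hat f_n)\ge\sum_{J\in\mathcal D_j}\big(\sqrt{\mu(J)}-\sqrt{\hat\mu(J)}\big)^2 .$$

Assouad's lemma gives $\mathcal R\gtrsim\tau m_j\asymp n^{-s/(s+d)}$. This is $\gtrsim(\ln n)/n$, and $\mathcal F_0\subset B$. Hence also $\mathcal R\gtrsim a$.

*Step 2: the logarithm when $p(1+\sigma)=2$.* Keep $j$. For each $l=j,\dots,2j-1$ and each cube $G\in\mathcal D_{2j-l}$ inside $\mathcal X_0$, choose independently a uniform subcube $J\in\mathcal D_l$ of $G$. Let $f$ be the sum of all the peaks $\tau\psi_J$ and of $(1-b)f_0$, where $b\lesssim\tau m_j$ is the total mass of the peaks.

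The peaks of level $l$ have a sum whose $L_p$ norm is $\lesssim\tau m_l^{1-1/p}m_{2j-l}^{1/p}\lesssim c\,2^{-ls}$. Since $\sum_l2^{-ls}\min\{1,(2^lt)^r\}\lesssim t^s$, we have $f\in B$.

Let $E_G$ be the event that the peak chosen in $G$ generates no observation. It has probability at least $1/2$, and conditionally on it the sample is independent of $J$. Hence $\mathbf E[\mathbf 1_{E_G}\hat\mu(J)]\le(m_{2j-l}/m_l)\mathbf E\hat\mu(G)$. At each level the Cauchy-Schwarz inequality gives

$$\sum_G\mathbf E\int\frac{\tau^2\psi_J^2}{\hat f_n}\ge\sum_G\mathbf E\frac{\tau^2}{\hat\mu(J)}\ge\frac{\tau^2\big(\sum_G\mathbf P(E_G)\big)^2}{\sum_G\mathbf E[\mathbf 1_{E_G}\hat\mu(J)]}\gtrsim\frac{\tau^2m_j^2}{\mathbf E\hat\mu(\mathcal X_0)} .$$

Summing over the $j\asymp\ln n$ levels and using (4.3), we get $(\mathcal R+2b)^2\gtrsim j\tau^2m_j^2\asymp\varepsilon_n^2$. By Step 1, $b\lesssim\mathcal R$. So $\mathcal R\gtrsim\varepsilon_n$ in this case too.

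*Step 3: the term $\eta_n(a)$.* For $p=\infty$ we have $\eta_n(a)\le\varepsilon_n$. We may thus assume $p<\infty$ and $\eta_n(a)>a$. Then $a<1$ by (4.1), so $\mathcal R(\hat f_n,\mathcal F_0)\le a$. Put

$$k=\begin{cases}1&\text{if }p\le2,\\ \lceil(na)^2\rceil&\text{if }p>2,\end{cases}\qquad b=\frac{c\sqrt k}{n}\le2ca,\qquad h=M^{-1/d}.$$

The assumption $\eta_n(a)>a$ gives $kh^d\le2$. Let $\psi_h=h^{-d}\psi(\cdot/h)$, let $\xi_1,\dots,\xi_k$ be independent with density $\psi$, and set

$$f_\xi=(1-b)f_0+\frac bk\sum_{i=1}^k\psi_h(\cdot-\xi_i),\qquad\bar f=(1-b)f_0+b\,\psi*\psi_h\in\mathcal F_0 .$$

Draw the sample from $f_\xi$, recording which peak, if any, generates each observation. Form a second sample as follows. Whenever an observation comes from peak $1$, or from a peak already used, replace its centre by a fresh independent one. The second sample is an i.i.d. sample from $\bar f$. Let $\hat\mu'$ be the estimate computed from it.

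Let $E$ be the intersection of the following three events.

1. Peak $1$ is not used and no peak is used twice. This fails with probability at most $nb/k+n^2b^2/k\le c+c^2\le1/8$.
2. $\hat\mu'(\mathcal X_0)\le8(a+2b)$. This fails with probability at most $1/8$, by (4.3) for $\bar f$ and Markov's inequality.
3. The function $x\mapsto\#\{i\ge2:x-\xi_i\in[0,h]^d\}$ has $L_p$ norm at most $C(kh^d)^{1/p}$. Its values are binomial with mean $\lesssim kh^d\lesssim1$, hence with $p$th moment $\lesssim kh^d$. For a suitable $C$ this event fails with probability at most $1/8$.

Thus $\mathbf P(E)\ge1/2$. On $E$ the two samples coincide. The pair formed by $E$ and the second sample is independent of $\xi_1$.

On $E$, whatever $\xi_1$, the sum of the $k$ weighted peaks has modulus of smoothness

$$\lesssim\frac bk\,h^{-d-s}(kh^d)^{1/p}t^s=\frac cn\,k^{1/p-1/2}M^{\sigma+1-1/p}t^s\lesssim ct^s,$$

by (4.1). Hence $f_\xi\in B$ on $E$. By (4.3), symmetry in the peaks, integration over $\xi_1$ and the Cauchy-Schwarz inequality,

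$$\begin{aligned}\mathcal R+2b&\ge\frac{b^2}{k}\,\mathbf E\Big[\mathbf 1_{\{f_\xi\in B\}}\int\frac{\psi_h^2(\cdot-\xi_1)}{\hat f_n}\Big]\ge\frac{b^2}{k}\,\mathbf E\Big[\mathbf 1_E\int\frac{\psi*\psi_h^2}{\hat f_n}\Big]\\&\gtrsim\frac1{n^2a}\Big(\int\sqrt{\psi*\psi_h^2}\Big)^2 .\end{aligned}$$

The function $\psi*\psi_h^2$ has integral $\asymp M$ and supremum $\lesssim M$. So the last square is $\gtrsim M$, and $\mathcal R+2b\gtrsim\eta_n(a)$. Since $b\lesssim a\lesssim\mathcal R$, the proof is finished. ∎

**Corollary 4.1.** *All balls below are assumed admissible, and $n\ge12$.*

*(i) The minimax risk on $B(s,p,R)$ is of order $\varepsilon_n$ if $s+d\ge2d/p$. Otherwise it is of order $n^{-1+d/(2(s+d-d/p))}$.*

*(ii) Let $2\le p\le\infty$ and $s<s'$. One sequence of estimators attains the minimax rate on $B(t,p,R)$ for all $t\in[s,s']$ if and only if*

$$s'\le s+\frac{ps(s+d)}{d}.\tag{4.4}$$

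*If (4.4) fails, there is a $\beta>0$ such that every estimator exceeds the minimax risk by a factor $\gtrsim n^\beta$ at $t=s$ or at $t=s'$.*

*(iii) Let $\alpha$ be a nonnegative function on a set $\mathcal S\subset\,]0,r[$. One sequence of estimators has risk $\mathrm O(n^{-\alpha(s)})$ on $B(s,2,R)$ for every $s\in\mathcal S$ if and only if (1.3) holds on $\mathcal S$.*

**Proof** By Theorems 4.1 and 4.2, each statement concerns only the choice of $a$ in (1.2). It suffices to consider large $n$. Note that $\eta_n(a)$ is proportional to a negative power of $a$.

Let $p\ge2$, $m=n^{d/(s+d)}$ and $m'=n^{d/(s'+d)}$. The inequality $\eta_n(m'/n)\le m/n$ means $M\le mm'$. It always holds for $p=\infty$. For finite $p$, (4.1) shows that it is equivalent to $m\le(m')^{1+p\sigma}$, which is (4.4).

Taking $s'=s$ proves (i) for $p\ge2$. For $p<2$, $M$ does not depend on $a$, and the minimum of $a+\eta_n(a)$ is of order $\sqrt M/n$. This is at most $n^{-s/(s+d)}$ exactly when $s+d\ge2d/p$, which proves the rest of (i).

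If (4.4) holds, it also holds with any $t\in[s,s']$ in place of $s$. So $a=m'/n$ is suitable for all these $t$. If (4.4) fails, $\eta_n(m'/n)$ exceeds $m/n$ by a positive power of $n$. For small $\beta$, every $a$ then satisfies $a\ge n^\beta m'/n$ or $\eta_n(a)\ge n^\beta m/n$. This proves (ii).

For $p=2$ we have $a\,\eta_n(a)=n^{-4s/(2s+d)}$, so (1.3) is necessary. The choice $a=n^{-\sup\alpha}$ shows that it is sufficient. ∎

**Remark 4.1.** Suppose that an estimator converges at some polynomial rate on one admissible ball, however smooth. For every finite $p\ge2$, Theorem 4.2 shows that its maximal risk on $B(s,p,R)$ tends to infinity when $s>0$ is small enough.

**Remark 4.2.** The estimators can be made smooth without changing the rates. Let $k_h$ be a symmetric $C^\infty$ probability kernel on the torus, supported in $|y|\le h$. Jensen's inequality and $f_{n,a}\ge a$ give

$$\chi^2(f,k_h*f_{n,a})\le\chi^2(f,f_{n,a})+a^{-1}\|k_h*f^2-f^2\|_1 .$$

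On an admissible ball the last norm is $\mathrm O(h^\beta)$ for some $\beta>0$, as one sees by approximating $f$ from $S_l$. Thus $h=2^{-n}$ is suitable for all balls.

**Remark 4.3.** Some condition such as $R\ge R_0$ is needed. For $s>d/p$ and small $R$, the densities of the ball lie between two positive constants, and the rates of quadratic loss apply. We also make no claim about computation: the construction involves infinitely many tests and serves to identify what is attainable.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

Let $P\ne0$. On almost every line parallel to the $i$th axis, $\partial_iP/P$ is a sum of fewer than $r$ terms $1/(x_i-z)$ with $z\in\mathbb C$. Hence $\int(|\nabla P|/|P|)^{1/2}\lesssim1$.

If $|P|$ is not flat on $J\in\mathcal D_k$, then $\sup_J|\nabla P|\gtrsim2^k\sup_J|P|$. Quasi-norms on a space of finite dimension are equivalent, so

$$\int_J\Big(\frac{|\nabla P|}{|P|}\Big)^{1/2}\gtrsim|J|\Big(\frac{\sup_J|\nabla P|}{\sup_J|P|}\Big)^{1/2}\gtrsim2^{k/2}|J| .$$

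Summing over these cubes proves the lemma.

### 5.2 Proof of Lemma 2.2

The functional $N_g$ is finite, even and convex. It vanishes at $0$ and tends to infinity along every ray. So $\{N_g\le t\}$ is a compact neighbourhood of $0$ in $\mathcal P$. Choose $u_1,\dots,u_D$ in this set with determinant of maximal modulus. By Cramér's rule, the elements of the set have coordinates in $[-1,1]$. Since $N_g(P/y)\le N_g(P)/y$ for $y\ge1$, (b) follows. Part (a) follows from $U^2/\gamma\le2\sum_ku_k^2/(g+|u_k|)$.

For (c), scale $P$ so that $N_g(P)=t$. Then $|P|\le D\gamma$. By the Cauchy-Schwarz inequality and (a),

$$t^2\le\int_A\frac{P^2}{\gamma}\int_A\frac{\gamma P^2}{(g+|P|)^2}\le\Big(t+\int_{A\cap\{U>g\}}U\Big)\int_A\frac{P^2}{\gamma}\le(1+2D)\,t\int_A\frac{P^2}{\gamma}.$$

This proves (c).

### 5.3 Proof of Lemma 2.3

Let $N\ge12$ and $t=1/(N+1)$. Identify a real function $u$ on $\mathcal X$ with the nonnegative function equal to $u_+$ and $u_-$ on two copies of $\mathcal X$. The elements of $\mathcal M=\{P\in\mathcal P:\|P\|_1=1\}$ become densities, and the observations lie in the first copy. Let $\mathsf h$ be the $L_2$ distance between square roots on the doubled space. Considering equal and opposite signs separately, we get

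$$\mathsf h^2(u,v)\le\|u-v\|_1,\qquad\mathsf h^2(u,v)\asymp\int\frac{(u-v)^2}{|u|+|u-v|}.\tag{5.1}$$

We first show that $(\mathcal P,\mathsf h)$ has the doubling property. Consider the ball with centre $P_0$ and radius $y$. Apply Lemma 2.2 with $g=|P_0|$ and parameter $Cy^2$. For every $P$ in the ball, the coordinates of $P-P_0$ lie in $[-1,1]$.

If the coordinates of two such polynomials differ by at most $z\le1$, then $|P-P'|\le DzU$. Where $|P_0|\ge2DU$ we have $|P|\ge\gamma/2$, and elsewhere $\gamma\le2DU$. So (5.1) gives

$$\mathsf h^2(P,P')\lesssim z\int\frac{U^2}{\gamma}\lesssim zy^2 .$$

The ball is therefore covered by a bounded number of sets of diameter $y/2$. Consequently a maximal $\sqrt t$-separated subset $\mathcal N$ of $\mathcal M$ is finite. It has $\lesssim y^C$ points in any ball of radius $y\sqrt t$, $y\ge1$.

We use the robust tests of Le Cam and Birgé (see Birgé 2006, 2013). Between any two densities $u,v$ there is a test, based on $N$ observations, with the following property. Whenever $\mathsf h(f,u)\le\mathsf h(u,v)/4$, it prefers $v$ with probability at most $\exp\{-cN\mathsf h^2(u,v)\}$, and symmetrically. Here $c>0$ is universal.

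For $P\in\mathcal N$ let $\Delta(P)$ be the largest distance from $P$ to a point of $\mathcal N$ preferred to it, or $0$ if there is none. Let $Q$ minimize $\Delta$, and let $P_0\in\mathcal N$ be nearest to $f$. If $Q\ne P_0$, one of them is preferred to the other, so $\mathsf h(Q,P_0)\le\Delta(P_0)$. For $y\ge1$ with $y\sqrt t\ge4\mathsf h(f,P_0)$, a union bound over dyadic shells gives $\mathbf P\{\Delta(P_0)>y\sqrt t\}\lesssim e^{-c'y^2}$. Hence

$$\mathbf E\,\mathsf h^4(f,Q)\lesssim\mathsf h^4(f,\mathcal M)+t^2 .$$

Let $P^*$ be the $L_2$ projection of $f$ on $\mathcal P$. Then $\|f-P^*\|_1\le e_0$, and normalizing $P^*$ shows that $\mathsf h^2(f,\mathcal M)\le2e_0$. Thus $\Gamma=\mathsf h^2(f,Q)+e_0$ satisfies $\mathbf E\Gamma^2\lesssim e_0^2+t^2$.

Take $U$ from Lemma 2.2 applied to $|Q|$ and $t$, and define $g=\max(|Q|,U,t)$. By (5.1), $N_{|Q|}(P^*-Q)\lesssim\Gamma$. Hence $|P^*-Q|\lesssim(1+\Gamma/t)U$. Also $|g-Q|\le2Q_-+U+t$ and $\int Q_-\le\mathsf h^2(f,Q)$. Therefore

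$$\|f-P^*\|_g^2\le\frac{e_0^2}{t},\qquad\|P^*-Q\|_g^2\lesssim t+\frac{\Gamma^2}{t},\qquad L(Q,g)\lesssim t+\Gamma .$$

The triangle inequality gives $\mathbf EW_N(f,g)\lesssim t+e_0^2/t$, which is (2.3) for $k=0$.

### 5.4 Proof of Lemma 2.4

Fix $I$ and put $N=N_I$, $q=\mu(I)$ and $\hat q=(N+1)/(n+1)$. If $q=0$, the cube contributes $2/(n+1)$ to $W_n$. Otherwise, given $N$, the rescaled observations are independent with the rescaled conditional density $f_I$. Its distance $e$ to $S_k$ satisfies $q^2e^2=|I|\,e_{j+k}(I)^2$.

Let $g_I$ be the output of the rule. Then

$$\int_I\frac{(f-g)^2}{g}\le2\frac{q^2}{\hat q}L(f_I,g_I)+2\frac{(q-\hat q)^2}{\hat q}\int g_I ,$$

and $I$ contributes $\hat q\,\kappa_N(g_I)$ to $\kappa_n(g)$. Use (2.2), and recall that $g_I=1$ for $N<12$. The contribution of $I$ to $W_n$ is then

$$\lesssim\frac1n+\frac{(q-\hat q)^2}{\hat q}+\Big(\frac{q^2}{\hat q}+\hat q\,\mathbf 1_{\{N\ge12\}}\Big)W_N(f_I,g_I).$$

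The binomial distribution satisfies

$$\mathbf E\frac1{N+1}\le\frac1{(n+1)q},\qquad\mathbf E\frac1{(N+1)^2}\le\frac2{(n+1)^2q^2},\qquad\mathbf E(N+1)^2\mathbf 1_{\{N\ge12\}}\le2n^2q^2 .$$

The first inequality gives $\mathbf E(q-\hat q)^2/\hat q\le1/(n+1)$. Apply (2.3) conditionally on $N$, and then the other two inequalities. The expected contribution is $\lesssim m_k/n+nq^2e^2$, as required.

### 5.5 Proof of Lemma 2.5

For the first rule this follows from Lemma 2.1. For the second, consider any candidate $(i,w)$. Its cells are the cubes of $\mathcal D_i$, and $w\ge m_i/(N'+1)$. So its levels have the form $l=i+k'$ with $k'\ge0$, and $x_l\lesssim m_{k'}$.

Fix a cell. On it, $g=g_i\vee w$ is the maximum of the moduli of boundedly many polynomials $P$. By Lemma 2.1, the exceptional cubes of generation $k'$ form a proportion $\lesssim2^{-k'/2}$.

On each such cube, $U_{i+k'}$ is described by $\lesssim1+k'$ polynomials. These are the polynomials $\pm P-2^hw$, whose signs determine the pieces, and the bases given by Lemma 2.2. If all their moduli are flat on a subcube, then that subcube lies in one piece and $U_{i+k'}$ is flat on it. By Lemma 2.1, for $k>k'$ this fails for a proportion $\lesssim(1+k')2^{-(k-k')/2}$ of the subcubes of generation $k$.

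Finally, if $g$ is flat on a cube of generation $k$, then $U_{i+k'}$ vanishes there for all $k'\ge k$. The proportion of cubes of generation $k$ on which $\bar g$ is not flat is therefore

$$\lesssim2^{-k/2}+\sum_{k'<k}2^{-k'/2}(1+k')2^{-(k-k')/2}\lesssim2^{-k/4}.$$

Neither the construction nor this bound involves $C_0$, which can thus be taken to depend only on $d$ and $r$.

## References

Barron, A.R. (1988). The convergence in information of probability density estimators. *IEEE International Symposium on Information Theory*, Kobe.

Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, **38**, 1437–1454.

Beirlant, J., Berlinet, A., Biau, G. and Vajda, I. (2002). Divergence-type errors of smooth Barron-type density estimators. *Test*, **11**, 191–217.

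Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probability Theory and Related Fields*, **71**, 271–291.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42**, 273–325.

Birgé, L. (2013). Robust tests for model selection. *IMS Collections*, **9**, 47–64.

Birgé, L. (2014). Model selection for density estimation with $L_2$-loss. *Probability Theory and Related Fields*, **158**, 533–574.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, **24**, 2524–2535.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

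Györfi, L., Liese, F., Vajda, I. and van der Meulen, E.C. (1998). Distribution estimates consistent in χ²-divergence. *Statistics*, **32**, 31–57.

Johnen, H. and Scherer, K. (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications. *Lecture Notes in Mathematics*, **571**, 119–140.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A.T. (2015). On learning distributions from their samples. *Proceedings of the 28th Conference on Learning Theory*, 1066–1100.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, 454–466.

Lewis, D.R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, **63**, 207–212.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Annals of Statistics*, **44**, 255–287.

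Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*, **34**, 229–253.

Vajda, I. and van der Meulen, E.C. (2001). Optimization of Barron density estimates. *IEEE Transactions on Information Theory*, **47**, 1867–1883.
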